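\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathcal{P}_2(\R^d)}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dr}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Mortensen value function on the space of probability measures:\\ short proofs by one-step inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Morange's theorem that the value function of minimum-energy filtering on the Wasserstein space is a viscosity solution of a Hamilton--Jacobi--Bellman equation for positive times. The costs are non-negative and lower semi-continuous, and the observation cost is bounded on bounded sets and upper semi-continuous along smooth gradient displacements. Continuity and both viscosity inequalities follow from two elementary estimates on a single time step, without compactness, minimizing curves or rescaling of time.

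The observation cost must be lower semi-continuous jointly in time and measure, as it is in the original proof. Under the separate assumptions of the original statement, we show that the supersolution inequality holds at almost every time and can fail at a given time. For Lipschitz observation costs, the same method gives the Hilbertian viscosity property and a comparison principle without doubling of variables. The latter assumes a quadratic lower bound on the supersolution, which cannot be dropped.
\end{abstract}

\tableofcontents

\section*{Introduction}

The Mortensen observer \cite{Mortensen} estimates the state of a system by minimizing the energy needed to explain the observations. Morange \cite{Morange} extended it to states that are probability measures. His main result is that the minimal energy $\V(t,\mu)$ is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation on $\Pro$ \cite[Theorem 3.9]{Morange}. It is complemented by a comparison principle and by a Hilbertian version of the viscosity property \cite[Theorems 3.15 and 3.16]{Morange}.
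\medbreak
The geometric theory of such equations goes back to Gangbo, Nguyen and Tudorascu \cite{GNT} and to Hynd and Kim \cite{HK}. Metric versions are due to Ambrosio and Feng \cite{AF} and to Gangbo and \'Swi\k{e}ch \cite{GS}. In \cite[Proposition 2.5]{HK} and \cite[Lemma 3.3]{Morange}, continuity of the value function is proved by rescaling whole curves in time, once for each semi-continuity. This is delicate when the running cost depends on time. The supersolution property in \cite{Morange} also uses minimizing curves, hence weak compactness and lower semi-continuity of the action.
\medbreak
Comparison principles in the Hilbertian setting were obtained by Bertucci \cite{Bertucci} on the torus and by Bertucci and Lions \cite{BL} on $\R^d$. The proof in \cite{BL} combines doubling of variables, truncation of subsolutions and a non-linear Stegall lemma. It covers more general Hamiltonians than ours. Its time-dependent version \cite[Theorem 5.4]{BL} is stated for continuous functions with a linear lower bound.
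\medbreak
In this work, we only ever modify the last step of a curve. On a step of length $h$, a straight segment bounds $\V(t,\mu)$ from above and the Cauchy--Schwarz inequality bounds it from below, by the same expression $\V(t-h,\nu)+\W_2^2(\mu,\nu)/2h$ up to the observation cost. Subtracting the two bounds gives continuity, and each bound separately gives one viscosity inequality, in both senses. This is the whole proof of the main theorem. For the comparison principle, we show that any subsolution satisfies the first bound and any supersolution the second, and we subtract again.
\medbreak
The computations leading from dynamic programming to the viscosity inequalities are classical, and the test directions $\nabla\varphi$ are those of \cite{GNT,Morange}. The one-step bounds for sub- and supersolutions are mean value inequalities in the spirit of Zagrodny \cite{Zagrodny} and Clarke and Ledyaev \cite{CL}, and we prove them directly. Multiplying a subsolution by a constant smaller than one is a standard use of convexity, see \cite{Alvarez,BL}. Our contribution is to reduce all the statements to the same two bounds.
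\medbreak
Read literally, the statements of \cite{Morange} are false in the following respects, and we prove them in amended form.
\begin{itemize}
\item The proof of \cite[Theorem 3.9]{Morange} invokes joint lower semi-continuity of the observation cost, which the listed assumptions do not imply. We recover the theorem under this condition. Without it, the supersolution inequality holds at almost every time, but not always at every time (Remark \ref{JOINT}).
\item The viscosity inequalities concern $t>0$, and continuity at $t=0$ requires a continuous initial cost (Remark \ref{ZERO}).
\item Hilbertian differentials must be tested against all couplings, as in \cite{BL} and in the proof of \cite[Theorem 3.16]{Morange} (Remark \ref{PLANS}).
\item Comparison requires a lower bound on the supersolution (Remark \ref{LOWER}). We assume a quadratic one.
\end{itemize}

\textbf{Organization of the paper.} Section 1 lists the standard facts we use, and Section 2 sets up the problem. The main result, Theorem \ref{MAIN}, is proved in Sections 3.1--3.3. Sections 3.4 and 3.5 treat the Hilbertian formulation and the comparison principle. Section 4 concludes.

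\section{Background on optimal transport and on subgradients}

\subsection{The Wasserstein space}

Let $\Pro$ be the set of probability measures on $\R^d$ with finite second moment. It is a separable metric space for the Wasserstein distance $\W_2$, to which all topological notions refer. A curve $\rho\in AC^2(0,t;\Pro)$ has a metric speed $|\dot\rho|\in L^2(0,t)$, and $\W_2(\rho_r,\rho_t)\le\int_r^t|\dot\rho|$. By \cite[Theorem 8.3.1]{AGS},
\begin{equation}\label{SPEED}
\int_0^t|\dot\rho_r|^2\dr r=\min\Big\{\int_0^t\!\int_{\R^d}|v|^2\dr\rho_r\dr r\ :\ \partial_r\rho+\nabla\cdot(\rho v)=0\Big\}.
\end{equation}

\subsection{Random variables and subgradients}

Let $H=L^2(\Omega;\R^d)$, where $\Omega$ is a product of uncountably many copies of $[0,1]$ with Lebesgue measure. A random variable depends on countably many coordinates only, so there is always a uniform variable independent of it. By disintegration, any joint law whose first marginal is the law of a given random vector is therefore realized on $\Omega$ with that vector as first component.

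For a function $F$ on $\R_+\times\Pro$ and $X\in H$, we write $F(t,X)$ for $F(t,\mathcal L(X))$, where $\mathcal L(X)$ is the law of $X$. Since $\W_2(\mathcal L(X),\mathcal L(Y))\le\|X-Y\|$, semi-continuity and Lipschitz bounds pass to $\R_+\times H$. The pair $(X,Y)$ is \emph{optimal} if equality holds. Given $X$ and $\nu$, there is an optimal pair $(X,Y)$ with $\mathcal L(Y)=\nu$. A pair $(X,\nabla f(X))\in H^2$ is optimal when $f$ is convex and $C^1$ \cite[Theorem 2.12]{Villani}.

We call $(\theta,Z)\in\R\times H$ a \emph{supergradient} of a function $F$ at a point $(t,X)$ where it is finite if
\begin{equation}\label{GRAD}
F(s,Y)\le F(t,X)+\theta(s-t)+\langle Z,Y-X\rangle+o\big(|s-t|+\|Y-X\|\big).
\end{equation}
\emph{Subgradients} are defined by the reverse inequality. The following form of the smooth variational principle is used only in Section 3.5.

\begin{theorem}[Borwein--Preiss \cite{BP}]\label{BP}
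Let $g\not\equiv+\infty$ be lower semi-continuous and bounded below on a Hilbert space. For every $\eta>0$, there is a point where $g<\inf g+\eta$ and where $g$ has a subgradient of norm less than $\eta$.
\end{theorem}

\section{The filtering problem and its value function}

Let $\V_0:\Pro\to[0,\infty)$ be the initial cost and $\E:\R_+\times\Pro\to[0,\infty)$ the observation cost. By \eqref{SPEED}, the value function of \cite{Morange} is
\begin{equation}\label{VALUE}
\V(t,\mu)=\inf_{\substack{\rho\in AC^2(0,t;\Pro)\\ \rho_t=\mu}}\Big\{\V_0(\rho_0)+\int_0^t\Big(\frac12|\dot\rho_r|^2+\E(r,\rho_r)\Big)\dr r\Big\}.
\end{equation}
It satisfies $\V\ge0$ and $\V(0,\cdot)=\V_0$. The associated HJB equation is
\begin{equation}\label{HJB}
\partial_t\V(t,\mu)+\frac12\|\nabla_\mu\V(t,\mu)\|_{L^2(\mu)}^2=\E(t,\mu),\qquad t>0.
\end{equation}
We abbreviate lower and upper semi-continuous as l.s.c.\ and u.s.c. In Sections 3.1--3.3 we assume the following.
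\begin{enumerate}
\item[(A1)] $\E(\cdot,\mu)$ is continuous for each $\mu$.
\item[(A2)] $\E(t,\cdot)$ is l.s.c.\ for each $t$.
\item[(A3)] $\limsup_{r\downarrow0}\E\big(t-r,(\id+r\nabla\varphi)_\#\mu\big)\le\E(t,\mu)$ for all $t>0$, $\mu\in\Pro$ and $\varphi\in C_c^\infty(\R^d)$.
\item[(A4)] $\E$ is bounded on bounded sets.
\item[(A5)] $\V_0$ is l.s.c.
\end{enumerate}
These correspond to the five assumptions of \cite[Theorem 3.9]{Morange}, with weak lower semi-continuity relaxed to lower semi-continuity for $\W_2$.\footnote{In \cite{Morange}, the map $s\mapsto\E(s,(\id+(T-s)\nabla\varphi)_\#\mu)$ is assumed u.s.c., and this is used at $s=T$, which is (A3). Assuming it for all $s<T$ also gives (A3). Indeed, for small $\tau>0$ the map $G=\id-\tau\nabla\varphi$ is a diffeomorphism, and $\tilde\varphi=(\varphi-\frac\tau2|\nabla\varphi|^2)\circ G^{-1}\in C_c^\infty$ satisfies $\nabla\tilde\varphi\circ G=\nabla\varphi$. Thus $(\id+r\nabla\varphi)_\#\mu=(\id+(\tau+r)\nabla\tilde\varphi)_\#G_\#\mu$, and one takes $T=t+\tau$.} By (A1) and (A2), $\E$ is Borel, so \eqref{VALUE} makes sense. We denote by $\E_*$ the l.s.c.\ envelope of $\E$ in the pair $(t,\mu)$.

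\section{Properties of the value function}

\subsection{One-step Bellman inequalities}

The following lemma is all that we need to know about \eqref{VALUE}.

\begin{lemma}\label{STEP}
Let $0<h\le t$. For all $X,Y\in H$,
\begin{equation}\label{UP}
\V(t,X)\le\V(t-h,Y)+\frac{\|X-Y\|^2}{2h}+\int_0^h\E\Big(t-r,X+\frac rh(Y-X)\Big)\dr r.
\end{equation}
For every $\mu\in\Pro$ there is a curve $\rho$ such that, with $\nu=\rho_{t-h}$,
\begin{gather}
\V(t-h,\nu)+\frac{\W_2^2(\mu,\nu)}{2h}+\int_{t-h}^t\E(r,\rho_r)\dr r\le\V(t,\mu)+h^2,\label{LOW}\\
\W_2^2(\mu,\rho_r)\le2h\big(\V(t,\mu)+h^2\big)\qquad\text{for } t-h\le r\le t.\label{NEAR}
\end{gather}
\end{lemma}

\begin{proof}
Extend any curve that reaches $\mathcal L(Y)$ at time $t-h$ by the laws along the segment from $Y$ to $X$. The added piece has speed at most $\|X-Y\|/h$. This gives \eqref{UP}, and in particular $\V$ is finite.

Next, let $\rho$ end at $\mu$ and have cost at most $\V(t,\mu)+h^2$. Its cost up to time $t-h$ is at least $\V(t-h,\nu)$. By Cauchy--Schwarz, $\W_2^2(\mu,\rho_r)\le h\int_{t-h}^t|\dot\rho|^2$ for $r\in[t-h,t]$. As all costs are non-negative, \eqref{LOW} and \eqref{NEAR} follow.
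\end{proof}

\subsection{Continuity of the value function}

\begin{lemma}\label{CONT}
The function $\V$ is continuous on $(0,\infty)\times\Pro$ and l.s.c.\ on $\R_+\times\Pro$. For every $\mu$, we have $\V(t,\mu)\to\V_0(\mu)$ as $t\downarrow0$, and $\V$ is continuous at $(0,\mu)$ if and only if $\V_0$ is continuous at $\mu$.
\end{lemma}

\begin{proof}
Let $(t_n,\mu_n)$ and $(t_n',\mu_n')$ both converge to $(t,\mu)$, with $t>0$. The values $\V(t_n,\mu_n)$ are bounded, by \eqref{UP} with $h=t_n$ and $Y=0$. Fix $s\in(0,t)$ and, for large $n$, put $h_n=t_n-s$ and $h_n'=t_n'-s$. Let $\nu_n$ be given by \eqref{LOW} at $(t_n,\mu_n)$ with step $h_n$. By \eqref{NEAR}, the $\nu_n$ lie in a ball that does not depend on $s$.

Apply \eqref{UP} at time $t_n'$, with step $h_n'$, to an optimal pair with laws $\mu_n'$ and $\nu_n$. Combining it with \eqref{LOW} eliminates $\V(s,\nu_n)$:
\[
\V(t_n',\mu_n')-\V(t_n,\mu_n)\le\frac{\W_2^2(\mu_n',\nu_n)}{2h_n'}-\frac{\W_2^2(\mu_n,\nu_n)}{2h_n}+Ch_n'+h_n^2,
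\]
where $C$ comes from (A4) and does not depend on $s$. The right-hand side tends to $C(t-s)+(t-s)^2$. Letting $s\uparrow t$ and exchanging the two sequences proves continuity at $(t,\mu)$.

Near the initial time we take $h=t$. By \eqref{UP} with $Y=X$, we have $\V(t,\mu)\le\V_0(\mu)+Ct$ on bounded sets. Conversely, let $(t_n,\mu_n)\to(0,\mu)$ with $\V(t_n,\mu_n)$ bounded. Then \eqref{LOW} and \eqref{NEAR} give $\nu_n\to\mu$ with $\V_0(\nu_n)\le\V(t_n,\mu_n)+t_n^2$ (take $\nu_n=\mu_n$ if $t_n=0$). Hence $\V_0(\mu)\le\liminf\V(t_n,\mu_n)$ by (A5). These two bounds give the remaining claims.
\end{proof}

\subsection{Viscosity solutions in the geometric sense}

\begin{definition}[\cite{GNT,Morange}]
Let $\xi$ belong to the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in $L^2(\mu)$. We call $(\theta,\xi)$ a \emph{geometric supergradient} of $F$ at $(t,\mu)$ if \eqref{GRAD} holds with $Z=\xi(X)$ over all optimal pairs $(X,Y)$ with $\mathcal L(X)=\mu$. \emph{Geometric subgradients} are defined by the reverse inequality.

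A function that is continuous for $t>0$ is a \emph{geometric viscosity solution} of \eqref{HJB} if, at every $(t,\mu)$ with $t>0$, the quantity $\theta+\frac12\|\xi\|_{L^2(\mu)}^2-\E(t,\mu)$ is non-positive on geometric supergradients and non-negative on geometric subgradients.
\end{definition}

We can now prove the main result.

\begin{theorem}\label{MAIN}
Assume (A1)--(A5). Then $\V$ is continuous for $t>0$ and takes the initial value $\V_0$ as described in Lemma \ref{CONT}. Moreover, there is a Lebesgue null set $N\subset(0,\infty)$ such that, for all $t>0$ and $\mu\in\Pro$:
\begin{enumerate}
\item every geometric supergradient of $\V$ at $(t,\mu)$ satisfies $\theta+\frac12\|\xi\|_{L^2(\mu)}^2\le\E(t,\mu)$;
\item every geometric subgradient of $\V$ at $(t,\mu)$ satisfies $\theta+\frac12\|\xi\|_{L^2(\mu)}^2\ge\E_*(t,\mu)$;
\item if $t\notin N$, item 2 holds with $\E$ in place of $\E_*$.
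\end{enumerate}
In particular, if $\E$ is jointly l.s.c., then $\V$ is a geometric viscosity solution of \eqref{HJB}.
\end{theorem}

\begin{proof}
Continuity is Lemma \ref{CONT}. Fix $X$ with law $\mu$ and put $Z=\xi(X)$, so that $\|Z\|=\|\xi\|_{L^2(\mu)}$.
\begin{itemize}
\item \textbf{Subsolution inequality.} Let $\zeta=\nabla\varphi(X)$ with $\varphi\in C_c^\infty(\R^d)$. For small $h$, the function $\frac12|x|^2-h\varphi(x)$ is convex, so $(X,X-h\zeta)$ is optimal. By \eqref{GRAD} and \eqref{UP},
\[
h\theta+h\langle Z,\zeta\rangle-o(h)\le\V(t,X)-\V(t-h,X-h\zeta)\le\frac h2\|\zeta\|^2+\int_0^h\E(t-r,X-r\zeta)\dr r.
\]
Dividing by $h$ and using (A3) for $-\varphi$, we get
\begin{equation}\label{SUB}
\theta+\langle Z,\zeta\rangle-\tfrac12\|\zeta\|^2\le\E(t,\mu).
\end{equation}
Letting $\nabla\varphi\to\xi$ in $L^2(\mu)$ proves item 1.

\item \textbf{Supersolution inequality.} By Cauchy--Schwarz, a subgradient gives
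\begin{equation}\label{SLOPE}
\V(t,\mu)-\V(t-h,\nu)\le\theta h+\|Z\|\,w+o(h+w),\qquad w=\W_2(\mu,\nu).
\end{equation}
For each $h$, take $\rho=\rho^h$ and $\nu$ from Lemma \ref{STEP}. By \eqref{NEAR}, $w\to0$ as $h\to0$. For $\varepsilon>0$ and small $h$, \eqref{LOW} and \eqref{SLOPE} yield
\[
\int_{t-h}^t\E(r,\rho_r^h)\dr r\le h^2+(\theta+\varepsilon)h+(\|Z\|+\varepsilon)w-\frac{w^2}{2h}\le h\Big(h+\theta+\varepsilon+\frac12(\|Z\|+\varepsilon)^2\Big).
\]
Therefore
\begin{equation}\label{SUPER}
\theta+\frac12\|Z\|^2\ge\limsup_{h\downarrow0}\frac1h\int_{t-h}^t\E(r,\rho_r^h)\dr r.
\end{equation}
By \eqref{NEAR}, the points $(r,\rho^h_r)$ converge uniformly to $(t,\mu)$. The right-hand side is thus at least $\E_*(t,\mu)$, which proves item 2.

\item \textbf{Almost every time.} For each $B$ in a countable base of open balls of $\Pro$, the function $e_B(r)=\inf_B\E(r,\cdot)$ is u.s.c.\ and locally bounded, by (A1). Let $N$ be the set of times that fail to be a Lebesgue point of some $e_B$. If $t\notin N$, the right-hand side of \eqref{SUPER} is at least $\sup_{B\ni\mu}e_B(t)$, which equals $\E(t,\mu)$ by (A2).\qedhere
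\end{itemize}
\end{proof}

\begin{remark}\label{JOINT}
The set $N$ cannot always be taken empty. Let $d=1$, $\V_0(\mu)=\int|x|\dr\mu$ and
\[
\E(t,\mu)=\int e(t-1,x-1)\dr\mu(x),\qquad e(a,b)=\frac{(|a|-|b|)^2}{a^2+b^2},\quad e(0,0)=1.
\]
The function $e$ takes values in $[0,1]$, is continuous in each variable and is jointly u.s.c. Hence all five assumptions of \cite[Theorem 3.9]{Morange} hold. Let $m(\mu)$ be the mean of $\mu$. Since $m$ is $1$-Lipschitz and $\frac12|\dot\rho|^2\ge|\dot\rho|-\frac12$, we have $\V(t,\mu)\ge m(\mu)-t/2$. The curve $\rho_r=\delta_r$ gives equality at $(1,\delta_1)$. So $(\theta,\xi)=(-\frac12,1)$ is a geometric subgradient there, and $\theta+\frac12\|\xi\|^2=0<1=\E(1,\delta_1)$.
\end{remark}

\begin{remark}\label{ZERO}
The restriction to $t>0$ is necessary. If $\V_0=0$ and $\E=0$, then $\V=0$, and $(1,0)$ is a supergradient at $t=0$ that violates item 1. Also, $\V$ cannot be u.s.c.\ at $t=0$ unless $\V_0$ is.
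\end{remark}

\subsection{Viscosity solutions in the Hilbertian sense}

We now use the super- and subgradients \eqref{GRAD} on $\R_+\times H$, following Lions' lifting.

\begin{definition}[\cite{Bertucci,BL}]\label{HILDEF}
An u.s.c.\ function $\U:\R_+\times\Pro\to\R$ is a \emph{subsolution} of \eqref{HJB} if $\theta+\frac12\|Z\|^2\le\E(t,X)$ for every supergradient $(\theta,Z)$ of $\U$ at every $(t,X)$ with $t>0$. A l.s.c.\ function $\Su:\R_+\times\Pro\to\R$ is a \emph{supersolution} if the reverse inequality holds for its subgradients. A \emph{solution} is a function that is both.
\end{definition}

\begin{theorem}\label{HIL}
Assume that $\E$ is continuous and bounded on bounded sets, for instance Lipschitz, and that $\V_0$ is l.s.c. Then $\V$ satisfies both inequalities of Definition \ref{HILDEF} for all $t>0$. If $\V_0$ is continuous, then $\V$ is continuous on $\R_+\times\Pro$ and is a solution.
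\end{theorem}

\begin{proof}
Assumptions (A1)--(A5) hold and $\E_*=\E$. For a supergradient, the derivation of \eqref{SUB} is valid for every $\zeta\in H$, and we take $\zeta=Z$. For a subgradient, we obtain \eqref{SLOPE} by choosing $Y$ with law $\nu$ such that $(X,Y)$ is optimal, and \eqref{SUPER} follows as before. Continuity is Lemma \ref{CONT}.
\end{proof}

\begin{remark}\label{PLANS}
In the notation of \cite{Morange}, $\mathcal L(X,Z)=\mu(\mathrm dx)\psi(x,\mathrm dz)$. Theorem \ref{HIL} covers all supergradients, while \cite[Theorem 3.16]{Morange} treats those induced by optimal plans.

The proof of that theorem uses \eqref{GRAD} with $Y$ correlated to $Z$, as we do. The formula printed in \cite[Definition 3.11]{Morange} only allows $Y$ and $Z$ to be conditionally independent given $X$, so it sees only the barycenter of $\psi$. With that formula, the subsolution inequality would fail for $\V=\E=0$, $d=1$, $\mu=\delta_0$ and $\psi=\frac12(\delta_{-1}+\delta_1)$. Our other conclusions hold under either reading. The printed formula still implies \eqref{SLOPE}. It also gives larger differentials, hence fewer sub- and supersolutions, so Theorem \ref{COMP} below applies to them.
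\end{remark}

\subsection{Comparison principle}

In this section $\E\ge0$ is Lipschitz: $|\E(t,\mu)-\E(s,\nu)|\le L(|t-s|+\W_2(\mu,\nu))$. We recover the two bounds of Lemma \ref{STEP} from the equation, by means of a minimum principle.

\begin{lemma}\label{MIN}
Let $f:[a,b)\times H\to\R\cup\{+\infty\}$ be l.s.c.\ and bounded below, and let $\delta>0$. Assume that $\theta\ge0$ whenever $(\theta,P)$ is a subgradient of $f$ at a point of $(a,b)\times H$ and $\|P\|\le\delta$. Then $f\ge\inf f(a,\cdot)$.
\end{lemma}

\begin{proof}
Otherwise, for some $\varepsilon>0$, the function $g(r,Y)=f(r,Y)+\varepsilon/(b-r)$ satisfies $\inf g<\inf f(a,\cdot)$. Extended by $+\infty$, it is l.s.c.\ on $\R\times H$. For small $\eta$, the point given by Theorem \ref{BP} lies in $(a,b)\times H$. There $f$ has a subgradient with $\|P\|<\eta\le\delta$ and $\theta<\eta-\varepsilon/(b-a)^2<0$, a contradiction.
\end{proof}

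\begin{lemma}\label{CONVERSE}
Let $0\le s<t$, $h=t-s$ and $X\in H$.
\begin{enumerate}
\item If $\U$ is a subsolution, then for every $Y\in H$,
\begin{equation}\label{UP2}
\U(t,X)\le\U(s,Y)+\frac{\|X-Y\|^2}{2h}+h\E(t,X)+Lh\big(h+\|X-Y\|\big).
\end{equation}
\item Let $\Su$ be a supersolution with $\Su(r,Y)\ge-A(1+\|Y\|^2)$ for $r\le t+h$, where $A\ge1$ and $h\le1/(16A)$. For $\lambda\in[\frac12,1)$ and a constant $C$ depending only on $\lambda$ and $L$,
\begin{equation}\label{LOW2}
\Su(t,X)\ge\inf_{Y\in H}\Big\{\Su(s,Y)+\lambda^2\frac{\|X-Y\|^2}{2h}\Big\}+h\E(t,X)-Ch^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Subsolutions.} Put $v=(X-Y)/h$ and $\gamma_r=Y+(r-s)v$. Since $\U$ is u.s.c.\ and a segment is compact, $\U$ is bounded above on the tube $K=\{(r,\gamma_r+\zeta):s\le r\le t+\varepsilon,\ \|\zeta\|\le\varepsilon\}$ for small $\varepsilon>0$. Let $\chi(\zeta)=\|\zeta\|^2/(\varepsilon^2-\|\zeta\|^2)$ if $\|\zeta\|<\varepsilon$, and $\chi(\zeta)=+\infty$ otherwise. On $[s,t+\varepsilon)\times H$, consider
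\[
f(r,\zeta)=cr-\U(r,\gamma_r+\zeta)+\chi(\zeta),\qquad c=\tfrac12\|v\|^2+\sup_K\E.
\]
Let $(\theta,P)$ be a subgradient of $f$ at $(r,\zeta)$ with $r>s$, and put $Z=\nabla\chi(\zeta)-P$. Then $(c-\theta-\langle Z,v\rangle,Z)$ is a supergradient of $\U$ at $(r,\gamma_r+\zeta)$, and the subsolution inequality gives $\theta\ge\frac12\|v-Z\|^2\ge0$. By Lemma \ref{MIN}, $f(t,0)\ge\inf f(s,\cdot)$, so that
\[
\U(t,X)\le\sup_{\|\zeta\|<\varepsilon}\U(s,Y+\zeta)+hc.
\]
Letting $\varepsilon\to0$ gives \eqref{UP2}.

\textbf{Supersolutions.} Put $b=s+h/\lambda\in(t,t+h]$. On $[s,b)\times H$, consider
\[
f(r,Y)=\Su(r,Y)+\frac{\lambda\|X-Y\|^2}{2(b-r)}-cr,\qquad c=\E(t,X)-Ch,\quad C=L+1+\frac{(2L+1)^2}{2\lambda(1-\lambda)}.
\]
The coefficient of $\|X-Y\|^2$ is at least $1/(8h)\ge2A$, so $f$ is bounded below. Let $(\theta,P)$ be a subgradient of $f$ at $(r,Y)$ with $r>s$ and $\|P\|\le h$, and put $v=(X-Y)/(b-r)$. Then $(\theta+c-\frac\lambda2\|v\|^2,\,P+\lambda v)$ is a subgradient of $\Su$. Since $|t-r|\le h\le1$ and $\|X-Y\|\le2h\|v\|$,
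\begin{align*}
\theta+c&\ge\E(r,Y)+\tfrac\lambda2\|v\|^2-\tfrac12\|P+\lambda v\|^2\\
&\ge\E(t,X)-(L+1)h-(2L+1)h\|v\|+\tfrac12\lambda(1-\lambda)\|v\|^2\ \ge\ c.
\end{align*}
Lemma \ref{MIN} gives $f(t,X)\ge\inf f(s,\cdot)$, which is \eqref{LOW2}.
\end{proof}

\begin{theorem}\label{COMP}
Assume that $\E\ge0$ is Lipschitz. Let $\U$ be a subsolution and $\Su$ a supersolution with $\U(0,\cdot)\le\Su(0,\cdot)$. Assume that for every $T>0$ there is $A_T\ge1$ such that
\begin{equation}\label{GROWTH}
\Su(t,\mu)\ge-A_T\Big(1+\int_{\R^d}|x|^2\dr\mu\Big)\qquad\text{on }[0,T]\times\Pro.
\end{equation}
Then $\U\le\Su$. In particular, if $\V_0\ge0$ is continuous, $\V$ is the only solution of \eqref{HJB} with initial value $\V_0$ that satisfies \eqref{GROWTH}.
\end{theorem}

\begin{proof}
We work on $[0,T]$, with $A=A_{T+1}$. Fix $\lambda\in[\frac12,1)$ and put $D=\Su-\lambda^3\U$ and $\kappa=(1-\lambda)/16$, so that $(\lambda^2-\lambda^3)/2\ge2\kappa$. Subtract $\lambda^3$ times \eqref{UP2} from \eqref{LOW2}. Using $\E\ge0$ and $Lh\|X-Y\|\le\frac\kappa h\|X-Y\|^2+\frac{L^2h^3}{4\kappa}$, we get, for $0<h\le\min(t,1/(16A))$,
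\[
D(t,X)\ge\inf_{Y\in H}\Big\{D(t-h,Y)+\frac\kappa h\|X-Y\|^2\Big\}-C'h^2,
\]
where $C'$ depends only on $\lambda$ and $L$. Iterate this $n$ times with $h=t/n$, apply Cauchy--Schwarz to the $n$ increments, and let $n\to\infty$. This yields
\[
D(t,X)\ge\inf_{Y\in H}\Big\{D(0,Y)+\frac\kappa t\|X-Y\|^2\Big\}.
\]
On the other hand,
\[
D(0,Y)\ge(1-\lambda^3)\Su(0,Y)\ge-48\kappa A\big(1+2\|X\|^2+2\|X-Y\|^2\big).
\]
Hence $D(t,X)\ge-48\kappa A(1+2\|X\|^2)$ for $t\le1/(96A)$. Letting $\lambda\to1$ gives $\U\le\Su$ at these times, and finitely many repetitions cover $[0,T]$. The last claim follows from Theorem \ref{HIL} and $\V\ge0$.
\end{proof}

\begin{remark}\label{LOWER}
Condition \eqref{GROWTH} is absent from \cite[Theorem 3.15]{Morange}, but it cannot be dropped. Let $d=1$, $\E=0$ and $\U=0$. The function
\[
w(t,m)=\frac{m^2}{t}-\frac{2m}{t^2}+\frac{2}{3t^3}
\]
satisfies $\partial_tw+\frac12(\partial_mw)^2=m^2/t^2\ge0$, and it tends to $+\infty$ as $t\downarrow0$, locally uniformly in $m$. Thus $\Su(t,\mu)=\min\{0,w(t,m(\mu))\}$, with $\Su(0,\cdot)=0$, is continuous. It is a supersolution, being a minimum of two smooth supersolutions for $t>0$. Yet $\Su(1,\delta_1)=-\frac13<\U(1,\delta_1)$.
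\end{remark}

\section{Conclusion and perspectives}

Under (A1)--(A5) and joint lower semi-continuity of $\E$, the viscosity property of the Mortensen value function follows from the two bounds of Lemma \ref{STEP}. For Lipschitz $\E$, the equation in turn implies such bounds, and this gives comparison under \eqref{GROWTH}.

We have not treated the other parts of \cite{Morange}, namely the existence of the observer, the extension to a drift and the semi-Lagrangian scheme. Since \eqref{UP} and \eqref{LOW} compare $\V$ with one step of that scheme in the absence of drift, they may also be useful for estimating its rate of convergence.

\end{document}
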